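# One Batch Suffices for Kernel-Based Soft Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based Q-learning with a generative model draws new transitions in every round, so that each regression target is independent of the data used to fit it. We ask whether this resampling is useful. We show that a single batch can be reused in all rounds, provided that the maximum over actions is softened at a temperature comparable to the regression error. The iterates converge geometrically, and every round obeys the error bound for fresh data, up to logarithmic factors. This includes kernels with slowly decaying eigenvalues, for which the usual covering argument is vacuous. Resampling is in fact harmful. For smooth kernels and effective horizon $H$, the worst-case sample complexity is $\tilde\Theta(H^4/\epsilon^2)$ for the one-batch algorithm and $\tilde\Theta(H^6/\epsilon^2)$ for the original one, whose known bound was $\tilde O(H^7/\epsilon^2)$. The main tool is a new principle for adaptive data analysis: queries that depend holomorphically on earlier answers do not overfit.

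## 1 Introduction

Kernel ridge regression is a standard tool for reinforcement learning (RL) in large state spaces. Yeh et al. (2023) used it for discounted Markov decision processes (MDPs) whose transition densities lie in a reproducing kernel Hilbert space (RKHS). Their algorithm, KQLearn, fixes $J$ state-action pairs and performs $L$ rounds of value iteration. Each round requests a new transition from every pair, for a total of $JL$ samples.

The pairs never change, which suggests a question: *what happens if the transitions do not change either?*

Two difficulties arise. First, the regression weights are signed, so the empirical Bellman operator need not be a contraction. Second, the value function now depends on the sample on which it is evaluated. With fresh data, the regression error is about $\sqrt{\Gamma(J)/J}$, where $\Gamma$ is the information gain. Covering all possible value functions raises it to about $\Gamma(J)/\sqrt J$. This does not tend to zero when $\Gamma(J)\ge\sqrt J$, as for Matérn kernels with $d\ge2\nu$.

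### 1.1 Contributions

- We analyze KQLearn with one batch and a soft maximum. For every rate of polynomial eigendecay, it converges geometrically and keeps the fresh-sample regression rate in all rounds (Theorems 1 and 2).
- We determine the worst-case horizon exponents of both algorithms for smooth kernels. They are six for KQLearn and four with one batch (Theorems 3 and 4).
- We prove that adaptively chosen queries do not overfit if they depend holomorphically on previous answers (Theorem 5). No noise is added, and the queries need not belong to a small function class.

There are two limitations. We do not settle sample reuse with the hard maximum. Also, our lower bounds concern these two algorithms, and we do not claim that the exponent four is minimax optimal.

**Table 1.** Sample complexities up to logarithms, with $H=1/(1-\gamma)$ and $q=2\beta/(\beta-1)$.

| Algorithm | Samples | Polynomial eigendecay, $\beta>1$ | Exponential eigendecay |
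|---|---|---|---|
| KQLearn (Yeh et al., 2023) | fresh | $H(H^3/\epsilon)^q$ | $H^7/\epsilon^2$ |
| KQLearn (Theorems 3, 4) | fresh | $H(H^{5/2}/\epsilon)^q$ | $H^6/\epsilon^2$, tight |
| **Algorithm 1** (Theorems 2, 4) | one batch | $(H^2/\epsilon)^q$ | $H^4/\epsilon^2$, tight |

### 1.2 Related Work

The closest work is Yeh et al. (2023), whose model and design we adopt. Kayal et al. (2025) obtain $\tilde O((H^3/\epsilon)^q)$ samples per stage for episodic reward-free learning, again with separate data for each regression. For linear MDPs of dimension $D$, Kitamura et al. (2023) obtain $\tilde O(D^2H^3/\epsilon^2)$ by variance weighting. Its quadratic dependence on dimension is what must be avoided for rough kernels. Li et al. (2022) bound the Q-function error of a tabular algorithm with fresh rounds.

Munos and Szepesvári (2008) compared fresh and reused samples in fitted value iteration through covering numbers. Recent kernel analyses still use such covers (Lin et al., 2026). Grünewälder et al. (2012) run kernel value iteration on one batch and renormalize the weights to force a contraction. Leave-one-out arguments handle reuse in tabular MDPs (Agarwal et al., 2020) and in linear MDPs with anchor states (Wang et al., 2021), where the weights are nonnegative.

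Our proof borrows several ideas. That noise prevents adaptive overfitting is due to Dwork et al. (2015), and our use of the posterior follows Jung et al. (2020). Cancelling real noise by imaginary noise goes back to Stefanski (1989). Zrnic and Hardt (2019) study analysts with fading memory, and Lee et al. (2025) split a low-rank part off the transition operator. We are not aware of an earlier use of the maximum principle to remove the noise from a generalization bound.

**Paper structure:** Section 2 describes the setting, Section 3 the algorithm, and Section 4 the results. Section 5 outlines the analysis. Complete proofs are in the appendix.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the supremum norm or the operator norm it induces. The notation $O(\cdot)$ hides absolute constants. The notation $\tilde O(\cdot)$ also hides logarithms and constants of the kernel.

### 2.1 Discounted Markov Decision Process

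The state space $\mathcal S$ is a compact Euclidean set of volume $c$, the action set $\mathcal A$ is finite, and $\mathcal Z=\mathcal S\times\mathcal A$. Our bounds depend on $|\mathcal A|$ only through logarithms, so $\mathcal A$ may be a fine grid. The reward $r:\mathcal Z\to[0,1]$ is known, the discount factor is $\gamma$, and $H=1/(1-\gamma)$.

Write $[Pf](z)=\int f(s')P(s'|z)\,ds'$. A policy $\pi$ is $\epsilon$-optimal if $\|V^*-V^\pi\|\le\epsilon$. If $\pi$ is greedy for a bounded function $Q$, then

$$\|V^*-V^\pi\|\le2H\,\big\|Q-r-\gamma P\max\nolimits_aQ\big\|.\tag{1}$$

Indeed, the optimal Bellman operator and that of $\pi$ are $\gamma$-contractions, and each moves $\max_aQ$ by at most the norm on the right.

### 2.2 RKHS and Kernel Ridge Regression

Let $K$ be a kernel on $\mathcal Z$ with $K(z,z)\le1$ and RKHS norm $\|\cdot\|_K$. The ridge parameter is $1$. For a design $\mathcal U=(z_1,\dots,z_J)$ with Gram matrix $K_{\mathcal U}$ and $k(z)=(K(z,z_j))_j$, define

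$$w(z)=(K_{\mathcal U}+I)^{-1}k(z),\qquad[Wy](z)=w(z)^\top y.$$

We use the *maximum uncertainty set* of Yeh et al.: each $z_j$ maximizes the variance $K(z,z)-k(z)^\top w(z)$ computed from the preceding points. Let

$$\Gamma(J)=\sup_{|\mathcal U|=J}\tfrac12\log\det(I+K_{\mathcal U}),\qquad\sigma=\sqrt{(1+3\Gamma(J))/J}.$$

**Lemma 1** (Vakili et al., 2021a, Proposition 1; Yeh et al., 2023, Appendix B.1). *For all $z$ and all $g$ in the RKHS, $\|w(z)\|_2\le\sigma$ and $|g(z)-\sum_jw_j(z)g(z_j)|\le\sigma\|g\|_K$.*

Eigendecay enters only through its standard consequences for $\Gamma$ (Vakili et al., 2021b). By *polynomial eigendecay* we mean $\Gamma(J)=\tilde O(J^{1/\beta})$ with $\beta>1$. By *exponential eigendecay* we mean $\Gamma(J)=\tilde O(1)$.

**Assumption 1.** There is a constant $d_0$ such that, for every $n\ge2$, there are a set $\mathbb Z\subset\mathcal Z$ of size at most $n^{d_0}$ and a map $z\mapsto[z]\in\mathbb Z$ with $|g(z)-g([z])|\le\|g\|_K/n$ for all $g$ and $z$.

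This follows from Assumption 1 of Yeh et al. and holds for all Hölder continuous kernels. Fix $\mathbb Z$ for $n=2J$. Since $\|Wy\|_K\le\|y\|_2\le\sqrt J\|y\|_\infty$, we have

$$\|w(z)-w([z])\|_1\le\sigma.\tag{2}$$

### 2.3 Problem Formulation

**Assumption 2** (Yeh et al., 2023). $\|P(s'|\cdot)\|_K\le1$ for every $s'\in\mathcal S$.

It follows that $\|Pf\|_K\le c\|f\|$, that $P(s'|z)\le1$, and that $c\ge1$. Let $\mu$ be the uniform distribution on $\mathcal S$. The density $p_j$ of $P(\cdot|z_j)$ with respect to $\mu$ satisfies $\|p_j\|_{L^2(\mu)}\le\sqrt c$.

A *batch* consists of independent draws $s_j\sim P(\cdot|z_j)$ for $j\le J$. Define

$$\widehat Pf=\sum_jf(s_j)\,w_j,\qquad\bar Pf=\sum_j[Pf](z_j)\,w_j,\qquad\mathcal N=\widehat P-\bar P.$$

By Lemma 1,

$$\|\bar P-P\|\le c\sigma,\qquad\|\mathcal N\|\le2\sigma\sqrt J.\tag{3}$$

For a fixed $f$, the error $\|\mathcal Nf\|$ is $\tilde O(\sigma\|f\|)$ with high probability. The problem is to prove the same for value functions computed from the batch itself.

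## 3 One-Batch Kernel-Based Q-Learning

KQLearn starts from $Q_0=r$ and uses an independent copy $\widehat P_\ell$ of $\widehat P$ in each round:

$$Q_\ell=r+\gamma\widehat P_\ell V_{\ell-1},\qquad V_\ell=\Pi_{[0,H]}\max\nolimits_aQ_\ell.$$

Here $\Pi_{[0,H]}$ is the projection onto $[0,H]$. We keep one batch, drop the projection, and use the soft maximum of Asadi and Littman (2017),

$$[F(Q)](s)=\tau\log\Big(\frac1{|\mathcal A|}\sum_ae^{Q(s,a)/\tau}\Big).$$

It satisfies $F(0)=0$ and $0\le\max_aQ-F(Q)\le\tau\log|\mathcal A|$.

> **Algorithm 1** (inputs $J$, $L$, $\tau$)
> 1. Construct the maximum uncertainty set $z_1,\dots,z_J$.
> 2. Draw one transition $s_j\sim P(\cdot|z_j)$ for each $j$.
> 3. Set $Q_0=r$, and $Q_\ell=r+\gamma\widehat PF(Q_{\ell-1})$ for $\ell=1,\dots,L$.
> 4. Return a greedy policy $\pi_L$ for $Q_L$.

The algorithm uses $J$ samples, whatever the value of $L$.

## 4 Sample Complexity of the Two Algorithms

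Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Put

$$\Lambda=(1+d_0)\log\frac{3J}\delta,\qquad\rho=C_0\,c\,\Lambda^{5/2}\sigma,\qquad\theta=1-\frac1{16H}.$$

**Theorem 1.** *Under Assumptions 1 and 2, suppose $\rho\le1/(200H)$ and $\tau\ge160H\rho$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $L$ simultaneously,*

$$\|Q_{L+1}-Q_L\|\le\theta^L,\qquad\|(\widehat P-P)F(Q_L)\|\le900H\rho,$$

$$\|V^*-V^{\pi_L}\|\le2H\big(\theta^L+900H\rho+\tau\log|\mathcal A|\big).$$

### 4.1 Sample Complexity

**Theorem 2.** *Let $\epsilon\in(0,1]$. Under Assumptions 1 and 2, Algorithm 1 with suitable inputs returns an $\epsilon$-optimal policy with probability at least $1-\delta$, using*

- *$\tilde O\big((cH^2/\epsilon)^{2\beta/(\beta-1)}\big)$ samples under polynomial eigendecay;*
- *$\tilde O(c^2H^4/\epsilon^2)$ samples under exponential eigendecay.*

**Specific kernels:** For a Matérn kernel with smoothness $\nu$ in dimension $d$, and fixed $c$, the bound is $\tilde O(H^{4+2d/\nu}\epsilon^{-2-d/\nu})$. Yeh et al. have the same power of $\epsilon$, with $H^{7+3d/\nu}$.

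### 4.2 Optimality of the Exponents

To compare the algorithms fairly, we first sharpen the analysis of KQLearn.

**Theorem 3.** *Under Assumptions 1 and 2, suppose $\rho\le1/(200H)$. With probability at least $1-\delta$, the policy returned by KQLearn after $L$ rounds satisfies*

$$\|V^*-V^\pi\|=O(H^{5/2}\rho+H\theta^L).$$

Taking $L=\tilde O(H)$ gives the second row of Table 1.

**Theorem 4.** *There is an absolute constant $a>0$ with the following property. Let $H\ge8$, $\epsilon\le1/2$ and $L\ge1$, and let $J$ be a multiple of $24$. Consider either*

1. *KQLearn with $JL\le aH^6/\epsilon^2$, or*
2. *Algorithm 1 with $J\le aH^4/\epsilon^2$ and any $\tau>0$.*

*There are a kernel of rank at most $24$ and an MDP with $c=60$, satisfying Assumptions 1 and 2, on which the returned policy fails to be $\epsilon$-optimal with probability at least $1/32$.*

Resampling therefore costs two factors of $H$. One is the number of rounds. The other arises because fresh noise keeps the iterates oscillating, and a greedy policy can mistake an oscillation for an advantage.

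## 5 Analysis

This section gives the ingredients of Theorem 1. All linear operators are extended to complex functions, which leaves their norms unchanged.

**Noisy labels:** An arbitrary analyst cannot overfit if it sees the labels $f(s_j)$ only through enough noise.

**Lemma 2.** *Let $h\ge1$ and $\kappa\ge12\sqrt{kh}$. Let $\xi_{ij}$, for $i\le k$ and $j\le J$, be complex variables with density proportional to $e^{-|x|/\kappa}$, independent of each other and of the batch. Suppose each query $f_i$ satisfies $\|f_i\|\le1$ and is chosen measurably from the labels $y_{lj}=f_l(s_j)+\xi_{lj}$ with $l<i$. Then, with probability at least $1-(2J+6k|\mathbb Z|)e^{-h}$,*

$$\max_i\|\mathcal Nf_i\|\le\sigma(\sqrt c+2\sqrt h+2).$$

**Removing the noise:** A *holomorphic analyst of radius $\varrho$* is a sequence of maps $\Phi_1,\dots,\Phi_k$. The map $\Phi_i$ is holomorphic on the set of tuples $(e_1,\dots,e_{i-1})$ of bounded measurable complex functions on $\mathcal Z$ with all $\|e_l\|<\varrho$. Its values are measurable functions on $\mathcal S$ of norm at most $1$. The maps may depend on $P$, but not on the batch. The *run* of the analyst is

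$$f_i=\Phi_i(\mathcal Nf_1,\dots,\mathcal Nf_{i-1}).$$

**Theorem 5.** *Consider $M$ holomorphic analysts with $k$ queries each. Let $\Lambda_0=\Lambda+\log k$ and $\Lambda_1=\Lambda_0+\log M$. Suppose their radius satisfies*

$$\varrho\ge C_1\sigma\big(\sqrt c+\Lambda_0\sqrt{k\Lambda_1}\big)$$

*for a large absolute constant $C_1$. With probability at least $1-\delta$, all runs are well defined and every query satisfies $\|\mathcal Nf_i\|<\varrho$. More precisely, $\|\mathcal Nf_i\|=O(\sigma\sqrt{c+\Lambda_1})$.*

To prove this, we add the noise $u\xi_{ij}$ to the labels, with $u$ a complex parameter. Lemma 2 controls the error when $|u|\ge1$. The error is holomorphic in $u$, so the maximum principle controls it at $u=0$.

**Lemma 3.** *The map $F$ is holomorphic on $\{\|\operatorname{Im}Q\|<\tau\}$. There $\|F'(Q)\|\le2$, $\|F(Q)\|\le2\|Q\|$ and $\|\operatorname{Im}F(Q)\|\le2\|\operatorname{Im}Q\|$. For real arguments, $\|F'(Q)\|\le1$ and $F'$ is $(2/\tau)$-Lipschitz.*

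**Removing the long memory:** Value iteration remembers a perturbation for about $H$ rounds, so applying Theorem 5 directly would cost powers of $H$. Under Assumption 2, this memory is confined to $O(c^2)$ dimensions.

**Lemma 4.** *There is a real operator $P_0$ of rank at most $256c^2$ with $\|P-P_0\|\le1/16$.*

Assume the conditions of Theorem 1 for the rest of this section. Then $R=\bar P-P_0$ has norm at most $1/8$. Let $\mathcal E$ be the real span of $r$ and the range of $P_0$, and let $\mathcal B$ be its ball of radius $20H$. For a sequence $b=(b_1,b_2,\dots)$ in $\mathcal B$, define the *forced iteration*

$$X_0=0,\qquad X_t=b_t+\gamma(R+\mathcal N)F(X_{t-1}).\tag{4}$$

Algorithm 1 is the case $b_t=r+\gamma P_0F(X_{t-1})$, with $Q_\ell=X_{\ell+1}$. This forcing depends on the batch, so we control all forcings at once. The derivative of $X_t$ with respect to $b_i$ is given by

$$\mathcal M_{i,t}=\mathcal D_{t-1}\cdots\mathcal D_i,\qquad\mathcal D_l=\gamma(R+\mathcal N)F'(X_l),\qquad\mathcal M_{t,t}=I.$$

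Let $\alpha=3/4$ and $m=\lceil C_2\log(3J)\rceil$. The absolute constant $C_2$ is fixed in the proof of Lemma 6, independently of $C_0$. Let $\mathcal B_0\subset\mathcal B$ be a minimal net of mesh $20H\alpha^{2m}$. Theorem 5 handles short sequences from this net.

**Lemma 5.** *With probability at least $1-\delta$, for all $b\in\mathcal B_0^{3m}$, all $1\le i\le t\le3m$ and all $v\in\mathcal E$,*

$$\|\mathcal M_{i,t}\|\le7J\,2^{i-t},\qquad\|\mathcal NF'(X_t)\mathcal M_{i,t}v\|\le4\rho\,2^{i-t}\|v\|.$$

A deterministic induction extends this to all sequences and all times.

**Lemma 6.** *On the event of Lemma 5, for all sequences $b,b'$ in $\mathcal B$ and all $t$,*

$$\|\mathcal NF(X_t(b))-\mathcal NF(X_t(b'))\|\le5\rho\sum_{i=1}^t(7/8)^{t-i}\|b_i-b'_i\|.$$

Comparing the forcing of Algorithm 1 with zero bounds the regression error. Comparing it with its own time shift proves convergence.

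## 6 Conclusion

With a soft maximum, kernel-based Q-learning can use the same transitions indefinitely, for every rate of polynomial eigendecay. For smooth kernels, this saves a factor of $H^2$ over KQLearn in the worst case. It remains open whether the hard maximum also keeps the fresh-sample rate for all kernels.

## References

- Agarwal, A., Kakade, S., and Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- Asadi, K. and Littman, M. L. (2017). An alternative softmax operator for reinforcement learning. *ICML*.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.
- Grünewälder, S., Lever, G., Baldassarre, L., Pontil, M., and Gretton, A. (2012). Modelling transition dynamics in MDPs with RKHS embeddings. *ICML*.
- Jung, C., Ligett, K., Neel, S., Roth, A., Sharifi-Malvajerdi, S., and Shenfeld, M. (2020). A new analysis of differential privacy's generalization guarantees. *ITCS*.
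- Kayal, A., Vakili, S., Toni, L., and Bernacchia, A. (2025). Near-optimal sample complexity in reward-free kernel-based reinforcement learning. *AISTATS*.
- Kitamura, T., et al. (2023). Regularization and variance-weighted regression achieves minimax optimality in linear MDPs: Theory and practice. *ICML*.
- Lee, J., Rakhsha, A., Ryu, E. K., and Farahmand, A. (2025). Deflated dynamics value iteration. *TMLR*.
- Li, Z., Xu, T., and Yu, Y. (2022). A note on target Q-learning for solving finite MDPs with a generative oracle. arXiv:2203.11489.
- Lin, G., Miao, R., and Zhang, X. (2026). Finite-sample theory for fitted Q-iteration when actions are functions. arXiv:2609.36390.
- Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *JMLR*, 9.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22.
- Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22.
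- Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18.
- Vakili, S., Bouziani, N., Jalali, S., Bernacchia, A., and Shiu, D. (2021a). Optimal order simple regret for Gaussian process bandits. *NeurIPS*.
- Vakili, S., Khezeli, K., and Picheny, V. (2021b). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- Wang, B., Yan, Y., and Fan, J. (2021). Sample-efficient reinforcement learning for linearly-parameterized MDPs with a generative model. *NeurIPS*.
- Yeh, S.-Y., Chang, F.-C., Yueh, C.-W., Wu, P.-Y., Bernacchia, A., and Vakili, S. (2023). Sample complexity of kernel-based Q-learning. *AISTATS*. arXiv:2302.00727.
- Zrnic, T. and Hardt, M. (2019). Natural analysts in adaptive data analysis. *ICML*.

## A Probabilistic Tools

Besides the inequalities of Hoeffding and Bernstein, we use three facts.

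**(T1)** (Pinelis, 1994, Theorem 3.5.) Let $Y_t$ be a martingale in a separable Hilbert space with $Y_0=0$. If its increments have norms bounded by constants $a_t$, then $\Pr(\sup_t\|Y_t\|\ge x)\le2\exp(-x^2/(2\sum_ta_t^2))$.

**(T2)** (Rio, 2009, Theorem 2.1.) Real martingale differences $D_i$ satisfy $\|\sum_iD_i\|_{L^p}^2\le(p-1)\sum_i\|D_i\|_{L^p}^2$ for $p\ge2$.

**(T3)** A weighted sum of independent fair signs is at least half its standard deviation with probability at least $3/32$. This follows from symmetry and the Paley–Zygmund inequality.

## B Proof of Theorems

### B.1 Proof of Theorem 1

Work on the event of Lemma 5. Set $X_0=0$, $X_t=Q_{t-1}$ and $b_t=r+\gamma P_0F(X_{t-1})$, so that (4) holds. We show by induction that $\|X_{t+1}-X_t\|\le\theta^t$. For $t=0$, this says $\|r\|\le1$.

Suppose the claim holds below $t$. Then $\|X_i\|\le16H$ for $i\le t$. Since $\|P_0\|\le17/16$, we get $b_1,\dots,b_t\in\mathcal B$.

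The shifted forcing $b'=(0,b_1,b_2,\dots)$ has $X_t(b')=X_{t-1}$, and $\|b_i-b'_i\|\le\frac{17}{16}\theta^{i-2}$ for $i\le t$. As $\theta\ge15/16$, Lemma 6 gives

$$\|\mathcal N(F(X_t)-F(X_{t-1}))\|\le5\rho\cdot\tfrac{17}{16}\,\theta^{t-2}\sum_{l\ge0}(14/15)^l\le85\rho\,\theta^{t-1}.$$

Together with (3) and $c\sigma\le\rho$, this yields

$$\|X_{t+1}-X_t\|=\gamma\|\widehat P(F(X_t)-F(X_{t-1}))\|\le(\gamma+86\rho)\theta^{t-1}\le\theta^t.$$

This proves the first assertion.

Lemma 6 with $b'=0$ gives $\|\mathcal NF(X_t)\|\le800H\rho$, and (3) gives $\|(\bar P-P)F(X_t)\|\le16H\rho$. This proves the second assertion. The third follows from (1) and the identity

$$Q_L-r-\gamma P\max\nolimits_aQ_L=(Q_L-Q_{L+1})+\gamma(\widehat P-P)F(Q_L)+\gamma P\big(F(Q_L)-\max\nolimits_aQ_L\big).\qquad\square$$

### B.2 Proof of Theorem 2

Take $\tau=\epsilon/(6H\log(2|\mathcal A|))$ and $L\ge16H\log(6H/\epsilon)$. Let $J$ be the least integer with $\rho\le\tau/(2000H)$. Theorem 1 applies, and each of the three terms in its last bound is at most $\epsilon/3$. Up to logarithms, the condition on $J$ reads $(1+\Gamma(J))/J\le(\epsilon/(cH^2))^2$. Solving for $J$ gives both bounds. $\square$

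### B.3 Proof of Theorem 3

Let $p=2\Lambda$. For a random function $Y$, write $[Y]_p=(\mathbb E\|Y\|^p)^{1/p}$. Note that $|\mathbb Z|^{1/p}$ and $\delta^{-1/p}$ are at most $2$. For fixed $f$, Hoeffding's inequality, (2) and (3) give

$$[(\widehat P-P)f]_p\le\zeta\|f\|,\qquad\zeta=O(c\sigma\sqrt\Lambda).$$

For large $C_0$, we have $\zeta\sqrt p\le\rho$ and $\gamma(1+\zeta)\le\theta$. Consider two runs that share the batch of round $\ell$. Conditioning on the earlier batches gives

$$[Q_\ell-Q'_\ell]_p\le\theta\,[Q_{\ell-1}-Q'_{\ell-1}]_p.\tag{5}$$

**Fluctuation.** Replacing batch $i$ by an independent copy changes $Q_i$ by at most $2\zeta H$ in $[\cdot]_p$. By (5), it changes $Q_L$ by at most $2\zeta H\theta^{L-i}$. By Jensen's inequality, this also bounds the $L^p$ norm of the $i$th increment of the Doob martingale of $Q_L(z)$. Hence (T2) gives

$$\|Q_L(z)-\mathbb EQ_L(z)\|_{L^p}\le8\rho H^{3/2}.$$

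Now $Q_L-r=Wy$ for some $y$ with $\|y\|_\infty\le H$. Taking a maximum over $\mathbb Z$ and using (2), we obtain $[Q_L-\mathbb EQ_L]_p=O(\rho H^{3/2})$.

**Drift.** A run that starts from $Q_0$ and uses batches $2,\dots,L+1$ ends with the law of $Q_L$. So (5) gives

$$\|\mathbb EQ_{L+1}-\mathbb EQ_L\|\le\theta^L[Q_1-Q_0]_p\le\theta^L.$$

**Residual.** Let

$$e=Q_L-r-\gamma PV_L=(Q_L-Q_{L+1})+\gamma(\widehat P_{L+1}-P)V_L.$$

The bounds above and Markov's inequality give $\|e\|=O(\rho H^{3/2}+\theta^L)$ with probability at least $1-\delta$. Since $r+\gamma PV_L$ takes values in $[0,H]$, we have $\|V_L-\max_aQ_L\|\le\|e\|$. Thus the residual in (1) is at most $2\|e\|$. $\square$

### B.4 Proof of Theorem 4

**Construction.** There are six states $x,y_1,y_2,s_+,s_-,o$ and two actions. The actions are identical except at $x$. Each state has a mirror copy with the same rewards and transitions, which is never entered. Realize the twelve states as disjoint closed intervals of length $5$, with uniform transitions within intervals. Then $c=60$, and there are $24$ state-action cells.

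Let $\chi=-1$ on $y_1$ and $\chi=1$ on the other five original states. Give each mirror the opposite sign. On the cells, we use either the identity kernel $I$ or the projection $I-\chi\chi^\top/24$. Each vector $P(s'|\cdot)$ is orthogonal to $\chi$ and has Euclidean norm at most $\sqrt{24}/5$. So both kernels satisfy both assumptions.

Suppose cell $z$ has been selected $n_z$ times, and put $v_z=1/(1+n_z)$. Its variance is $v_z$ for the identity kernel and $v_z-v_z^2/\sum_{z'}v_{z'}$ for the projection. In both cases, a less frequently selected cell has strictly larger variance. Each cell is therefore selected $n=J/24$ times.

If $\bar y$ is the vector of mean labels, the regression returns $\frac n{n+1}K\bar y$. Put

$$\gamma_n=\frac{\gamma n}{n+1},\qquad u_\ell=\sum_{i=0}^\ell\gamma_n^i,\qquad\Delta=\frac{2\epsilon}H.$$

Write $V_\ell$ for the value estimates of either algorithm. The states $s_\pm$, and states whose transitions are not specified, are absorbing. Unspecified rewards are $1/2$.

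**Step 1: short horizons.** Suppose $u_{L-1}<H/4$. Use the identity kernel, with rewards $1$ at $s_+$ and $0$ at $s_-$. Then $V_\ell(s_+)=u_\ell$ and $V_\ell(s_-)=0$.

At $x$, the first action pays $1$ and leads to $s_-$. The second pays $0$ and leads to $s_+$ with probability $2/H$, and to $s_-$ otherwise. The second is better by $2\gamma-1\ge3/4$, but its estimate is nonnegative with mean below $1/2$. Either algorithm thus fails with probability at least $1/2$.

We may now assume $u_{L-1}\ge H/4$. Then $L\ge H/4$ and $\gamma_n\ge1-4/H\ge1/2$. For the at least $H/16$ indices with $1\le L-\ell\le H/8$, we have $\gamma_n^{L-\ell}\ge1/2$ and $u_{\ell-1}\ge H/8$. Hence $\omega_\ell=\gamma_n^{L-\ell}u_{\ell-1}$ satisfies

$$\sum_{\ell=1}^{L-1}\omega_\ell\ge\frac{H^2}{256},\qquad\sum_{\ell=1}^{L-1}\omega_\ell^2\ge\frac{H^3}{4096}.\tag{6}$$

**Step 2: KQLearn with $n<H^4/(64\epsilon)^2$.** Keep the kernel and $s_\pm$ of Step 1. At $x$, the action *stay* pays $\frac12-\Delta$ and returns to $x$. The action *leave* pays $\frac12$ and goes to $s_\pm$ with equal probabilities. Staying loses $2\epsilon$.

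Let $\hat p_\ell$ be the observed frequency of $s_+$ after *leave* in round $\ell$. If $\hat p_{L-1}\ge\frac12$, then $V_{L-1}(x)\ge u_{L-1}/2$, and so

$$Q_L(x,\text{stay})-Q_L(x,\text{leave})\ge\gamma_nu_{L-1}\big(\tfrac12-\hat p_L\big)-\Delta.$$

This is positive when $\frac12-\hat p_L\ge1/(4\sqrt n)$. By independence and (T3), failure has probability at least $3/64$.

**The remaining instances.** Use the projection kernel. Give $s_+$ and $s_-$ rewards $3/4$ and $1/4$, and let $o$ lead to $s_\pm$ with equal probabilities. All other transitions are deterministic at the level of cells, so their contributions to $\chi^\top\bar y$ cancel with those of their mirrors.

Ignoring $\Pi_{[0,H]}$, we have $V_\ell(s_+)-V_\ell(s_-)=u_\ell/2$, and

$$Q_\ell=r+\gamma_n(\bar y-\eta_\ell\chi),\qquad\eta_\ell=\frac{u_{\ell-1}S_\ell}{96n}.$$

Here $S_\ell$ is a sum of $4n$ independent fair signs. The $S_\ell$ are independent for KQLearn, and all equal to one variable $S$ for Algorithm 1. Let $D_\ell=V_\ell(y_2)-V_\ell(y_1)$.

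**Step 3: KQLearn with $n\ge H^4/(64\epsilon)^2$.** Let $y_1$ and $y_2$ lead to each other. Keep the actions of Step 2, except that *leave* goes to $y_1$. Staying again loses $2\epsilon$.

All rewards lie in $[\frac14,\frac34]$, so $\Pi_{[0,H]}$ is inactive if every $|\eta_\ell|\le\frac14$. By Chebyshev's inequality, this fails with probability at most $LH^2/n\le64^4a$.

Without the projection, $D_0=0$ and $D_\ell=-\gamma_nD_{\ell-1}-2\gamma_n\eta_\ell$. By (6), $D_{L-1}$ is a weighted sum of signs with variance at least a constant times $H^3/n$. Since $L\ge H/4$, we have $n\le aH^5/\epsilon^2$. For small $a$, the standard deviation is therefore at least $8\Delta$.

Moreover, $V_{L-1}(x)\ge Q_{L-1}(x,\text{leave})=V_{L-1}(y_2)$. Hence

$$Q_L(x,\text{stay})-Q_L(x,\text{leave})\ge\gamma_nD_{L-1}-\Delta.$$

By (T3), failure has probability at least $3/32-64^4a\ge1/32$.

**Step 4: Algorithm 1.** Let $y_1$ and $y_2$ be absorbing, with rewards $\frac12$ and $\frac12-\Delta$. The two actions at $x$ lead to $y_1$ and $y_2$. Choosing $y_2$ loses $2\gamma\epsilon>\epsilon$, and this happens whenever $D_{L-1}>0$.

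Now $D_0=-\Delta$ and $D_\ell=-\Delta+\gamma_nD_{\ell-1}-2\gamma_n\eta_\ell$. By (T3), $S\le-\sqrt n$ with probability at least $3/32$. In that case, (6) gives

$$D_{L-1}\ge-2\epsilon+\frac{H^2}{48\cdot256\sqrt n},$$

which is positive for small $a$. $\square$

### B.5 Proof of Theorem 5

Let $h$ be a large constant multiple of $\Lambda_1$, let $\kappa=12\sqrt{kh}$, and draw $\xi_{ij}$ as in Lemma 2. Their real and imaginary parts are centered and sub-exponential with parameter $O(\kappa)$. With probability at least $1-\delta/2$, we have $|\xi_{ij}|=O(\kappa\Lambda_0)$ for all $i,j$, and by Bernstein's inequality $|[W\xi_i](z)|=O(\sigma\kappa\Lambda_0)$ for all $i$ and $z\in\mathbb Z$. By (2),

$$\max_i\|W\xi_i\|=O(\sigma\kappa\Lambda_0).\tag{7}$$

For each analyst and each $u\in\mathbb C$, define

$$f_i(u)=\Phi_i(e_1(u),\dots,e_{i-1}(u)),\qquad e_i(u)=\mathcal Nf_i(u)+uW\xi_i.$$

If an argument leaves the domain of $\Phi_i$, set $f_i(u)=0$. Observe that

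$$e_i(u)=\sum_j\big(y_{ij}-[Pf_i(u)](z_j)\big)w_j,\qquad y_{ij}=f_i(u)(s_j)+u\xi_{ij}.$$

So each query is a function of the earlier noisy labels. By rotation invariance, $u\xi_{ij}$ has the law in Lemma 2 with parameter $|u|\kappa$. That lemma therefore applies to each fixed $u$ with $|u|\ge1$.

Let $R_i=2-i/k$. Choose $\lceil13k\sqrt J\rceil$ equally spaced points on each circle $|u|=R_i$, for $1\le i\le k$. By a union bound, with probability at least $1-\delta/2$, all analysts satisfy

$$\|\mathcal Nf_i(u)\|\le\sigma(\sqrt c+2\sqrt h+2)\tag{8}$$

at all these points. Assume (7) and (8), and put $\zeta=\sigma(\sqrt c+2\sqrt h+3)$.

We show by induction that $f_i(u)$ is holomorphic on $|u|<R_{i-1}$, and that $\|\mathcal Nf_i(u)\|\le\zeta$ and $\|e_i(u)\|<\varrho$ on $|u|\le R_i$.

Suppose this holds for earlier indices. Then $e_1,\dots,e_{i-1}$ are holomorphic and remain in the domain of $\Phi_i$ on $|u|<R_{i-1}$. Hence $f_i$ is holomorphic there.

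Fix $z$. By (3), the holomorphic function $u\mapsto[\mathcal Nf_i(u)](z)$ is bounded by $2\sigma\sqrt J$. By Cauchy's estimate, its derivative is at most $2k\sigma\sqrt J$ on $|u|\le R_i$. Every point of the circle $|u|=R_i$ is within $2\pi/(13k\sqrt J)$ of a chosen point. So (8) bounds the function by $\zeta$ on the whole circle, and the maximum principle gives the same bound inside.

Finally, (7) gives $\|e_i(u)\|\le\zeta+2\|W\xi_i\|<\varrho$ for large $C_1$. This completes the induction. Setting $u=0$ proves the theorem. $\square$

## C Proof of Lemmas

### C.1 Proof of Lemma 2 [Noisy labels]

Reveal the labels one at a time, in increasing order of $i$. Each query is determined by earlier labels, so the likelihood is a product over $j$ of functions of $s_j$. Given the revealed labels, the $s_j$ are therefore independent, with posterior densities $q_j$ relative to $\mu$. Each $q_j$ is an $L^2(\mu)$-valued martingale starting at $p_j$.

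Revealing $y_{ij}$ changes only $q_j$, by a pointwise factor in $[e^{-2/\kappa},e^{2/\kappa}]$. The increment thus has norm at most $(4/\kappa)\|q_j\|_{L^2}$.

Stop when some $\|q_j\|_{L^2}$ first exceeds $2\sqrt c$. For $a\in\mathbb R^J$, consider the stopped martingale $\sum_ja_j(q_j-p_j)$. Its squared increment bounds sum to at most

$$\frac{64ck\|a\|_2^2}{\kappa^2}\le\frac{c\|a\|_2^2}{2h}.$$

By (T1), its norm never exceeds $\sqrt c\|a\|_2$, except with probability $2e^{-h}$.

Taking for $a$ the $J$ coordinate vectors shows that stopping does not occur. Taking $a=w(z)$ for $z\in\mathbb Z$ shows that the final posteriors satisfy

$$\Big\|\sum_jw_j(z)(q_j-p_j)\Big\|_{L^2}\le\sigma\sqrt c.$$

Now write

$$[\mathcal Nf_i](z)=\sum_jw_j(z)\Big(f_i(s_j)-\int f_iq_j\,d\mu\Big)+\int f_i\sum_jw_j(z)(q_j-p_j)\,d\mu.$$

The second term has modulus at most $\sigma\sqrt c$. Given all labels, $f_i$ is fixed and the first term is a sum of independent centered variables.Hoeffding's inequality, applied to real and imaginary parts, bounds the first term by $2\sigma\sqrt h$ except with probability $4e^{-h}$. Take a union bound over $i$ and $z\in\mathbb Z$. By (2), passing from $\mathbb Z$ to $\mathcal Z$ adds at most $2\sigma$. $\square$

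### C.2 Proof of Lemma 3 [Complex soft maximum]

If $\|\operatorname{Im}Q\|<\tau$, then

$$\operatorname{Re}\sum_ae^{Q(s,a)/\tau}\ge\cos(1)\sum_a\big|e^{Q(s,a)/\tau}\big|>0.$$

So the principal logarithm defines $F$ holomorphically. The derivative averages over actions with weights $\pi_a=e^{Q(s,a)/\tau}/\sum_{a'}e^{Q(s,a')/\tau}$, and $\sum_a|\pi_a|\le1/\cos(1)<2$. Integrating along the segments from $0$ and from $\operatorname{Re}Q$ to $Q$ gives the next two bounds.

For real $Q$, the weights are probabilities. Their derivative in a direction $v$ is $\pi_a(v_a-\sum_{a'}\pi_{a'}v_{a'})/\tau$, which has $\ell^1$ norm at most $2\|v\|/\tau$. $\square$

### C.3 Proof of Lemma 4 [Low-rank part]

As an operator from $L^2(\mu)$ to the RKHS, $Pf=c\int P(s'|\cdot)f(s')\,d\mu(s')$. By Assumption 2, its Hilbert–Schmidt norm is at most $c$. So at most $256c^2$ singular values exceed $1/16$. Let $P_0$ retain these. Then

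$$\|(P-P_0)f\|\le\|(P-P_0)f\|_K\le\|f\|_{L^2}/16\le\|f\|/16.\qquad\square$$

### C.4 Proof of Lemma 5 [Short forcing sequences]

Let $\mathcal V$ consist of $w_1,\dots,w_J$ and a minimal $\frac12$-net of the unit ball of $\mathcal E$. All these functions have norm at most $1$. For each $b\in\mathcal B_0^{3m}$, $1\le i\le3m$ and $v\in\mathcal V$, we define an analyst of radius $\rho$.

**The trajectory.** Starting from $X_0=0$, for $0\le t<3m$, the analyst queries $F(X_t)/(80H)$, receives $e_t$, and sets

$$X_{t+1}=b_{t+1}+\gamma RF(X_t)+80H\gamma e_t.$$

Let the answers be arbitrary complex functions of norm below $\rho\le1/8$. Lemma 3 and $\|R\|\le1/8$ give

$$\|X_{t+1}\|\le30H+\tfrac14\|X_t\|,\qquad\|\operatorname{Im}X_{t+1}\|\le\tfrac14\|\operatorname{Im}X_t\|+80H\rho.$$

By induction, $\|X_t\|\le40H$ and $\|\operatorname{Im}X_t\|\le107H\rho<\tau$. These queries are therefore holomorphic and bounded by $1$.

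**The derivative.** Starting from $v_i=v$, for $i\le t\le3m$, the analyst next queries $2^{t-i-1}F'(X_t)v_t$, receives $e'_t$, and sets

$$v_{t+1}=\gamma RF'(X_t)v_t+\gamma2^{i+1-t}e'_t.$$

By induction, $\|v_t\|\le2^{i-t}$, so these queries are also holomorphic and bounded by $1$.

**Applying Theorem 5.** Each analyst makes at most $6m=O(\Lambda)$ queries. By the volume bound for nets, the logarithm of the number of analysts is $O(c^2\Lambda^2)$. Theorem 5 thus applies with radius $\rho$ when $C_0$ is large.

In the actual run, $X_t$ is given by (4) and $v_t=\mathcal M_{i,t}v$. Hence, for $v\in\mathcal V$,

$$\|\mathcal M_{i,t}v\|\le2^{i-t},\qquad\|\mathcal NF'(X_t)\mathcal M_{i,t}v\|\le2\rho\,2^{i-t}.$$

Passing from the net to $\mathcal E$ costs a factor of $2$, which proves the second claim.

For the first claim, write $\mathcal D_l=B_l+G_l$, with $B_l=\gamma RF'(X_l)$ and $G_l=\gamma\mathcal NF'(X_l)$. Then

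$$\mathcal M_{i,t}=B_{t-1}\cdots B_i+\sum_{l=i}^{t-1}\mathcal M_{l+1,t}\,G_l\,B_{l-1}\cdots B_i.$$

The operator $G_l$ maps the unit ball to combinations of $w_1,\dots,w_J$ with coefficients of modulus at most $2$. Therefore

$$\|\mathcal M_{i,t}\|\le8^{i-t}+2J\sum_{l=i}^{t-1}2^{l+1-t}\,8^{i-l}\le7J\,2^{i-t}.\qquad\square$$

### C.5 Proof of Lemma 6 [Fading memory]

We use $J^{-1/2}\le\sigma\le1$, $\|\mathcal N\|\le2\sqrt J$ and $\tau\ge H/\sqrt J$. We first prove, by induction on $t$, that every sequence $b$ in $\mathcal B$ satisfies

$$\|\mathcal M_{i,t}\|\le8J\alpha^{t-i},\qquad1\le i\le t.\tag{9}$$

Assume this at all earlier times. Define $\tilde b_i=0$ for $i\le t-3m$, and let $\tilde b_i$ be a nearest point of $\mathcal B_0$ to $b_i$ otherwise. Zero forcing keeps (4) at zero, so Lemma 5 applies to $\tilde b$ after a time shift. Tildes denote the quantities belonging to $\tilde b$.

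Integrate (9) along the segment from $b$ to $\tilde b$. For $\max\{1,t-m\}\le l<t$, this gives

$$\|X_l-\tilde X_l\|\le8J\sum_{i\le l}\alpha^{l-i}\|b_i-\tilde b_i\|=O(JH\alpha^{2m}).\tag{10}$$

By Lemma 3, $\|F'(X_l)-F'(\tilde X_l)\|=O(J^{3/2}\alpha^{2m})$, and so $\|\mathcal D_l-\tilde{\mathcal D}_l\|=O(J^2\alpha^{2m})$. For $t-i\le m$, use the identity

$$\mathcal M_{i,t}-\tilde{\mathcal M}_{i,t}=\sum_{l=i}^{t-1}\tilde{\mathcal M}_{l+1,t}(\mathcal D_l-\tilde{\mathcal D}_l)\mathcal M_{i,l}.$$

Lemma 5 and the induction hypothesis yield

$$\|\mathcal M_{i,t}-\tilde{\mathcal M}_{i,t}\|=O(J^4\alpha^{2m}).\tag{11}$$

For large $C_2$, both (11) and $7J2^{-m}$ are at most $\alpha^m/2$. This proves (9) for $t-i\le m$. When $t>m$, it also gives $\|\mathcal M_{t-m,t}\|\le\alpha^m$. The remaining cases follow from $\mathcal M_{i,t}=\mathcal M_{t-m,t}\mathcal M_{i,t-m}$. Thus (9) holds at all times, and (10) also holds for $l=t$.

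Now let $v\in\mathcal E$ with $\|v\|\le1$. If $t-i\le m$, then Lemma 5 and (9)–(11) give

$$\|\mathcal NF'(X_t)\mathcal M_{i,t}v\|\le4\rho\,2^{i-t}+O(J^{9/2}\alpha^{2m}).$$

If $t-i>m$, then (9) bounds the same quantity by

$$16J^{3/2}\alpha^{t-i}\le16J^{3/2}(6/7)^m(7/8)^{t-i}.$$

Since $\rho\ge J^{-1/2}$, both bounds are at most $5\rho(7/8)^{t-i}$ for large $C_2$. The function $\mathcal NF'(X_t)\mathcal M_{i,t}v$ is the derivative of $\mathcal NF(X_t)$ with respect to $b_i$ in the direction $v$. Integrating along the segment from $b$ to $b'$ proves the lemma. $\square$
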